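\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\QR}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the complexity of switching linear regression\\ with a minimum dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauer proved that a switching linear model with $n$ modes in dimension $d$ can be fitted exactly to $N$ data points in polynomial time when $n$ and $d$ are fixed. We study how far this extends to least-squares models that must stay in a mode for at least $\tau$ steps. For $\log^2N\le\tau\le\sqrt N$, we construct data sets with $N^{\Omega(nd\log\tau)}$ strict local minima, and we encode the search for a clique of size $\Omega(nd\log\tau)$. Hence, unless FPT $=$ W[1], there is no polynomial-time algorithm even for two modes and a scalar regressor. We match these bounds with an exact algorithm of exponent $O(nd\log(n\tau))$, which is polynomial for fixed $n$, $d$ and $\tau$.
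\end{abstract}

\section{Introduction}
\label{sec:intro}

Identifying a switched system requires estimating both the submodels and the sequence in which they were active. Lauer \cite{Lauer16} showed that this is NP-hard in general, and polynomial in the number of data when the dimension and the number of modes are fixed. His model switches arbitrarily. In applications, one often knows that the system stays in each mode for a minimum \emph{dwell time}, and several identification methods impose this as a constraint \cite{Bianchi20,Zheng24}. This note asks whether the polynomial-time result survives the constraint. Running times refer to the Turing machine, and $L$ denotes the binary length of the input.

Write $[n]=\{1,\dots,n\}$, let $\g e_a$ be the $a$th unit vector, and take logarithms in base $2$. Let $\Q=\{0,\dots,n-1\}$ be the set of modes. A \emph{run} of $\g q\in\Q^N$ is a maximal interval on which $\g q$ is constant. We say that $\g q$ is \emph{admissible} if all its runs have length at least $\tau$.

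\begin{problem}[Switching regression with a dwell time]\label{pb:min}
Given a sequence $(\g x_i,y_i)_{i=1}^N$ in $\QR^d\times\QR$ and integers $n\ge2$ and $\tau\in[N]$, minimize
$$
J(\g w,\g q)=\sum_{i=1}^N (y_i-\g w_{q_i}^T\g x_i)^2
$$
over all $\g w=(\g w_j)_{j\in\Q}\in\QR^{nd}$ and all admissible $\g q$.
\end{problem}

For fixed $\g q$ this is ordinary least squares, and for fixed $\g w$ it is a shortest path problem. Let $\Pi(N,\tau)$ be the largest number, over all data sets, of sequences that are the unique admissible minimizer of $J(\g w,\cdot)$ for some $\g w$. For $\tau=1$ and data in general position, the algorithm of \cite{Lauer16} rests on an $O(N^{2dn(n-1)})$ bound on this count. Call $\g q$ \emph{stable} if $J(\cdot,\g q)$ has a unique minimizer $\g w$ and $\g q$ is the unique admissible minimizer of $J(\g w,\cdot)$. Stable sequences are counted by $\Pi$. Each gives its own fixed point of alternating minimization and its own strict local minimum of $\g w\mapsto\min_{\g q}J(\g w,\g q)$.

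A dwell time removes most mode sequences, yet it can greatly increase $\Pi$. We show that, for fixed $n\ge2$ and $d\ge1$, for large $N$, and throughout the range
\begin{equation}\label{eq:range}
\log^2N\le\tau\le\sqrt N,
\end{equation}
we have
$$
\Pi(N,\tau)=N^{\Theta(nd\log\tau)},
$$
with absolute constants in the exponent. Sect.~\ref{sec:lower} proves the lower bound, together with a reduction from Clique that gives a conditional lower bound of the same form for all algorithms. Sect.~\ref{sec:upper} proves the upper bound and gives a matching algorithm.

Lower bounds on the exponent are known for fitting lines \cite{Bentert26} and for $k$-means \cite{Bai26}. Those problems are polynomial for a fixed number of real parameters, whereas our hardness result already holds with two. As in \cite{Bai26}, we state the consequences for Clique directly and do not use the Exponential Time Hypothesis.

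The closest techniques come from parametric shortest paths. Carstensen \cite{Carstensen83} and Mulmuley and Shah \cite{Mulmuley01} built graphs whose shortest path changes superpolynomially often as one parameter varies. Gajjar and Radhakrishnan \cite{Gajjar19} made these graphs planar and observed that superlogarithmic treewidth suffices. We borrow two ideas from these works: recomputing the coarse digits of a parameter on both sides of each finer digit, and simulating a jump of convex cost without crossings. Their results count paths. For hardness we also need all these paths to tie after minimization over the parameters, so that small tests can select among them, and we need to realize the costs by regression data. Our upper bound starts from the halving argument attributed to Gusfield (see \cite{Gajjar19}). Quasi-polynomial bounds for several linear parameters are given in \cite{Gajjar19,Chillara26}. Our count handles quadratic costs and is polynomial for layers of bounded size.

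\section{Lower bounds}
\label{sec:lower}

The Clique problem asks whether a graph with $M$ vertices has $\kappa$ pairwise adjacent vertices. It is W[1]-complete \cite{Downey95}, so the standard conjecture FPT $\ne$ W[1] says that it cannot be solved in time $g(\kappa)M^{O(1)}$ for any computable $g$. In this section $n\ge2$ and $d\ge1$ are arbitrary but fixed, and $N$ exceeds a constant depending only on them.

\begin{theorem}\label{thm:count}
For every $\tau$ satisfying \eqref{eq:range}, some data set of size $N$ has at least $N^{nd\log\tau/50}$ stable sequences.
\end{theorem}

\begin{theorem}\label{thm:hard}
Suppose we are given $N$ and $\tau$ satisfying \eqref{eq:range}, a graph with at most $N^{1/20}$ vertices, and an integer $2\le\kappa\le nd\log\tau/50$. In time polynomial in $N$, we can compute a data set of size $N$ and a threshold such that the optimum of Problem~\ref{pb:min} is at most the threshold if and only if the graph has a clique of size $\kappa$.
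\end{theorem}

\begin{corollary}\label{cor:hard}
Restrict Problem~\ref{pb:min} to the fixed $n$ and $d$ and to $\tau=\tau(N)$, where $\tau(N)$ is computable in time polynomial in $N$ and satisfies \eqref{eq:range} for large $N$.
\begin{enumerate}
\item[(i)] If the problem is solvable in polynomial time, then FPT $=$ W[1].
\item[(ii)] If it is solvable in time $N^{\varepsilon nd\log\tau}L^{O(1)}$, then cliques of size $\kappa=\lfloor nd\log(\tau(M^{20}))/50\rfloor$ can be detected in graphs with $M$ vertices in time $M^{1000\varepsilon\kappa+O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:hard} with $N$ the maximum of $M^{20}$, $2^{2^{25\kappa}}$ and a large constant. Then $\log\tau\ge2\log\log N\ge50\kappa$, and $N^{O(1)}\le g(\kappa)M^{O(1)}$. For (ii), take $N=M^{20}$.
\end{proof}

Both theorems follow from one reduction, whose source is the following problem.

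\begin{problem}[Linear tests]\label{pb:tests}
Given positive integers $K,b,\lambda$ and $E$ tests $(\g c,A)$, where $\g c\in\Z^K$, $\|\g c\|_1\le\lambda$ and $A\subseteq\{-\lambda b,\dots,\lambda b\}$, find $\g k\in\Z^K$ such that $\g c^T\g k\in A$ for every test. The tests always include the \emph{range tests} $k_i\in\{0,\dots,b\}$, $i\in[K]$.
\end{problem}

We will use $D=(n-1)d$ of the regression parameters and store $m$ unknowns in the digits of each.

\begin{proposition}\label{prop:main}
Consider an instance of Problem~\ref{pb:tests} with $K=Dm$. Put $U=(\lambda+2m)b$ and suppose that
\begin{equation}\label{eq:size}
\tau\ge12U+d+2,\qquad N\ge108\,DUE\lambda2^m\tau .
\end{equation}
In time polynomial in $N$, we can compute a data set of size $N$ and a number $J_0$ such that
\begin{enumerate}
\item[(i)] the optimum of Problem~\ref{pb:min} is at most $J_0+1/2$ if and only if the instance has a solution;
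\item[(ii)] there are at least as many stable sequences as solutions.
\end{enumerate}
\end{proposition}

The proof has three steps. We encode the solutions as zeros of a function of an integer walk. We then replace the couplings between consecutive positions of the walk by order constraints. Finally, we realize these constraints by the dwell time. Every object below is given by an explicit formula or a table of size polynomial in $N$, and every number has $O(\log^2N)$ bits.

\begin{lemma}\label{lem:walk}
We can construct an integer $T\le2E\lambda2^m$, a linear map $\g\alpha:\Z^{T+1}\to\Z^D$, positive integers $\beta_t$ and integer-valued functions $f_t$ such that
\begin{equation}\label{eq:psi}
\Psi(\g u)=\sum_{t=1}^T\beta_t(u_t-u_{t-1})^2+\sum_{t=0}^Tf_t(u_t)-\|\g\alpha(\g u)\|^2
\end{equation}
is nonnegative on $\{-U,\dots,U\}^{T+1}$. Its zeros in this set are in bijection with the solutions, and $\g\alpha$ is injective on them.
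\end{lemma}
\begin{proof}
Index the unknowns by $(p,l)\in[D]\times[m]$ and call $l$ the \emph{level}. Define words with letters $(p,l,\epsilon)$, $\epsilon=\pm1$, by letting $B_{p,0}^{\pm}$ be empty and
$$
B_{p,l}^{\epsilon}=B_{p,l-1}^{+}\ (p,l,\epsilon)\ B_{p,l-1}^{-}.
$$
This word has length $2^l-1$. For each test $(\g c,A)$, write $|c_{p,l}|$ copies of $B_{p,l}^{\operatorname{sign}(c_{p,l})}$ for every $(p,l)$, mark the position reached, and then write the same words with opposite superscripts. Concatenating over all tests gives a word of length $T\le2E\lambda2^m$. Let $\epsilon_t$ be the sign of its $t$th letter and put
$$
r_t=\epsilon_t(u_t-u_{t-1}).
$$

Fix $p$. Let $I_l$ be the set of positions of the letters $(p,l,\pm1)$, which is nonempty because of the range tests. Call level $l$ \emph{consistent} if $r_t$ takes a single value $k_{p,l}$ on $I_l$. By induction, if levels $1,\dots,l$ are consistent, then $\g u$ increases by $\epsilon k_{p,l}$ along each copy of $B_{p,l}^\epsilon$, where $k_{p,0}=0$.

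Let $l<j$ and $s\in I_j$. The letter at $s$ is preceded by $B_{p,j-1}^+$, which ends with a letter of level $l$ followed by $B_{p,l-1}^-$. It is followed by $B_{p,j-1}^-$, which starts with $B_{p,l-1}^+$ followed by a letter of level $l$. Thus $s^\pm=s\pm2^{l-1}$ belong to $I_l$. Define
$$
X_{l,s}=\epsilon_s\,(r_{s^+}u_{s^+-1}-r_{s^-}u_{s^-}).
$$
If levels $1,\dots,l$ are consistent, then $u_{s^+-1}-u_{s^-}=-k_{p,l-1}+\epsilon_sr_s+k_{p,l-1}$, and so
\begin{equation}\label{eq:product}
X_{l,s}=k_{p,l}\,r_s .
\end{equation}
Set $\Delta=32T^2U^2$, $\delta_l=\Delta^{m-l}$, $\Sigma_l=\sum_{t\in I_l}r_t$, $\alpha_p=\sum_l\delta_l\Sigma_l$ and
\begin{equation}\label{eq:psip}
\Psi_p=\sum_{l}\delta_l^2\Big(|I_l|\sum_{t\in I_l}r_t^2-\Sigma_l^2\Big)
+2\sum_{l<j}\delta_l\delta_j\sum_{s\in I_j}\big(|I_l|X_{l,s}-\Sigma_lr_s\big).
\end{equation}

The first bracket is the sum of $(r_t-r_{t'})^2$ over the pairs $t<t'$ in $I_l$. With \eqref{eq:product}, this shows that $\Psi_p=0$ when all levels are consistent. Otherwise, let $l_0$ be the smallest inconsistent level. The first sum in \eqref{eq:psip} is at least $\delta_{l_0}^2$. In the second sum, the terms with $l<l_0$ vanish by \eqref{eq:product}. For the other terms, $\delta_l\delta_j\le\delta_{l_0}^2/\Delta$, and the bracket has absolute value at most $8|I_l|U^2$ because $|u_t|\le U$ and $|r_t|\le2U$. Hence
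$$
\Psi_p\ge\delta_{l_0}^2\,(1-16T^2U^2/\Delta)>0 .
$$

Now let $\Psi$ be the sum of all $\Psi_p$, of $\I{u_0\ne0}$, and of $\I{u_t\notin A}$ for each test $(\g c,A)$ with marked position $t$. At a zero of $\Psi$, all levels are consistent, $\g u$ is determined by $\g k$, and $u_t=\g c^T\g k$ at each marked position. So $\g k$ is a solution. Conversely, a solution defines a consistent walk starting at $0$. This walk has absolute value at most $\lambda b$ between words. By induction, it moves at most $2lb$ from its starting point inside a word $B_{p,l}^\pm$. It therefore stays in $[-U,U]$ and is a zero of $\Psi$. At a zero, $\alpha_p$ has the digits $|I_l|k_{p,l}\in[0,\Delta)$ in base $\Delta$, which proves injectivity.

It remains to check the form \eqref{eq:psi}. Expanding $\alpha_p^2$ gives
$$
\Psi_p+\alpha_p^2=\sum_l\delta_l^2|I_l|\sum_{t\in I_l}r_t^2+\sum_{l<j}\delta_l\delta_j|I_l|\sum_{s\in I_j}2X_{l,s}.
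$$
We have $2r_tu_{t-1}=\epsilon_t(u_t^2-u_{t-1}^2-r_t^2)$ and $2r_tu_t=\epsilon_t(u_t^2-u_{t-1}^2+r_t^2)$. So $2X_{l,s}$ equals $\pm r_{s^+}^2\pm r_{s^-}^2$ plus terms $\pm u_t^2$, which we put in the $f_t$. A position $t\in I_l$ equals $s\pm2^{l-1}$ for at most two values of $s$. The coefficient $\beta_t$ of $r_t^2$ is thus an integer that is at least $|I_l|\delta_l^2(1-2/\Delta)>0$.
\end{proof}

For the second step, let $W=12U$, $R=2D(8UT+1)$ and
$$
(p_1,\dots,p_R)=(1,1,2,2,\dots,D,D,1,1,\dots,D,D).
$$
Split $[R]$ into consecutive groups of size $2D$, numbered $0,\dots,8UT$, and put $o_s=\lfloor i/2\rfloor$ for $s$ in group $i$. Define
$$
Z=\big\{\g z\in\{0,\dots,W\}^R:\ o_s+z_s\le o_{s+1}+z_{s+1}\ \text{ for all } s<R\big\}.
$$
Write $\bar z_s=W-z_s$ for odd $s$ and $\bar z_s=z_s$ for even $s$.

\begin{lemma}\label{lem:chain}
We can construct nonzero rationals $\gamma_s$ and functions $F_s:\{0,\dots,W\}\to\QR$ such that
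$$
\g\omega(\g z)=-\frac12\sum_{s=1}^R\gamma_s^2\bar z_s\,\g e_{p_s}\in\QR^D,
\qquad
G(\g z)=\sum_{s=1}^RF_s(z_s)-\|\g\omega(\g z)\|^2
$$
have the following properties on $Z$. Each value of $G$ is $0$ or at least $1$. The zeros of $G$ are in bijection with the solutions. Distinct zeros satisfy $\|\g\omega(\g z)-\g\omega(\g z')\|\ge1$.
\end{lemma}
\begin{proof}
Call a function of $\g z$ \emph{separable} if it is a sum of functions of single coordinates. For $\g z\in Z$, let $v_i=o_s+z_s-6U$, where $s$ is the first index of group $i$. The sequence $\g v$ is nondecreasing. Put $u_t=v_{8Ut}/2-2Ut$ for $0\le t\le T$. Let $P(\g z)$ be the sum of
\begin{itemize}
\item the last coordinate of $\g z$ minus the first, in each group;
\item the indicators that $v_{2i}$ is odd, $0\le i\le4UT$, and that $|u_t|>U$, $0\le t\le T$;
\item the differences $\lfloor v_{2i-1}/2\rfloor-\lfloor v_{2i-2}/2\rfloor$ and $\lceil v_{2i}/2\rceil-\lceil v_{2i-1}/2\rceil$, $i\in[4UT]$.
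\end{itemize}
Then $P$ is separable, and each listed term is a nonnegative integer on $Z$. Call $\g z$ \emph{valid} if $P(\g z)=0$. This means that $\g z$ is constant on groups, that all $|u_t|\le U$, and that each triple $(v_{2i-2},v_{2i-1},v_{2i})$ is $(x,x,x)$ or $(x,x+1,x+2)$ for some even $x$.

Every sequence $\g v$ with the last two properties comes from exactly one valid $\g z$. Indeed, for $8U(t-1)\le i\le8Ut$ it satisfies $4U(t-1)-2U\le v_i\le4Ut+2U$, so that $|v_i-\lfloor i/2\rfloor|\le6U$.

For valid $\g z$, the increments $\chi_i=(v_{2i}-v_{2i-2})/2$ lie in $\{0,1\}$. Exactly $u_t-u_{t-1}+2U$ of the $4U$ increments $\chi_{4U(t-1)+1},\dots,\chi_{4Ut}$ equal $1$. Since $4U^2+\sum_{i=1}^{x}(2i-1-4U)=(x-2U)^2$, we get
\begin{equation}\label{eq:convex}
4U^2+\sum_{i=1}^{4U}(2i-1-4U)\,\chi_{4U(t-1)+i}\ \ge\ (u_t-u_{t-1})^2,
\end{equation}
with equality if and only if the ones come first. Take the first two sums of \eqref{eq:psi}, extend each $f_t$ by zero outside its domain, and replace each square by the left side of \eqref{eq:convex}. This gives a separable function $F^0(\g z)$. For valid $\g z$, the number $F^0(\g z)-\|\g\alpha(\g u)\|^2$ is an integer that is at least $\Psi(\g u)$. For each $\g u\in\{-U,\dots,U\}^{T+1}$, equality holds for exactly one valid $\g z$.

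Next, $-2\alpha_p(\g u)$ is an affine function of $\g v$ with integer coefficients $g_{i,p}$. Group $i$ contains two indices $s,s+1$ with $p_s=p_{s+1}=p$, and $s$ is odd. Set $\gamma_s=g_{i,p}-1/4$ and $\gamma_{s+1}=g_{i,p}+1/4$. Then $\gamma_{s+1}^2-\gamma_s^2=g_{i,p}$, so $\g\omega(\g z)=\g\alpha(\g u)+\g\omega_0$ for all valid $\g z$, with a constant vector $\g\omega_0$. Define the $F_s$ by the separable function
$$
\sum_sF_s(z_s)=F^0(\g z)+2\g\omega_0^T\g\alpha(\g u)+\|\g\omega_0\|^2+\Lambda P(\g z).
$$
Here $\Lambda$ is an integer exceeding $1+(W\sum_s\gamma_s^2)^2$ plus the sum of the absolute values of all table entries of the first three terms. Then $G\ge1$ at invalid points, and $G=F^0-\|\g\alpha\|^2$ at valid points. The claims follow from Lemma~\ref{lem:walk}, since $\g\alpha$ takes distinct integer values at the zeros of $\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
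We have $R\le18DUT$, so \eqref{eq:size} gives $\tau\ge W+d+2$ and $N\ge3R\tau$. Identify $[D]$ with the pairs $(j,a)\in[n-1]\times[d]$. Put $\phi_{s,i}=(-1)^s(F_s(i)-F_s(i-1))$ for $i\in[W]$. Let $C\ge1$ be an integer upper bound on all $\gamma_s^{2}$, $\gamma_s^{-2}$, $|F_s|$, $|\phi_{s,i}|$ and $\|\g\omega\|^2$. Set
$$
h=600\,nNC^2,\qquad \mu_j=j^2h^4\quad(j\in\Q).
$$

\emph{The data.} For $s\in[R]$, \emph{window} $s$ consists of the indices $s\tau+o_s+i$, $i\in[W]$. The remaining indices form intervals called \emph{cores}, numbered $0,\dots,R$ from left to right. Every core has at least $d+2$ points, and the first and last have at least $\tau$. The \emph{nominal mode} of core $s$ is $0$ if $s$ is even, and is $j$ if $s$ is odd and $p_s=(j,a)$. There are three kinds of points.
\begin{itemize}
\item For each $j\in\Q$, choose one core of nominal mode $j$. For $a\in[d]$, its $(a+1)$th point is a \emph{calibration point}, equal to $(\g e_a,\mu_j)$ if $j\ge1$ and to $(h\g e_a,0)$ if $j=0$.
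\item Every other point in a core of nominal mode $j$ is a \emph{guard}, equal to $(\g e_1/h,\ \mu_j/h)$.
\item If $p_s=(j,a)$, the $i$th point of window $s$ is
$$
\g x=\frac{\gamma_s}{jh^2}\,\g e_a,\qquad y=\frac{jh^2}{2\gamma_s}\Big(\gamma_s^2-\frac{\phi_{s,i}}{\mu_j}\Big).
$$
\end{itemize}
Let
$$
J_0=\sum_{\text{window points}}y^2-\sum_{s\text{ even}}F_s(0)-\sum_{s\text{ odd}}F_s(W).
$$
Each window point has $y^2\le n^2C^3h^4$, so $J_0+1\le3Nn^2C^3h^4<h^6/4$.

For $\g z\in\{0,\dots,W\}^R$, define $\g q^{\g z}$ as follows. Each core gets its nominal mode. The first $z_s$ points of window $s$ get the mode of the core on their left, and the others get the mode of the core on their right. For $0<s<R$, the run containing core $s$ has length $\tau+(o_{s+1}+z_{s+1})-(o_s+z_s)$. Thus $\g q^{\g z}$ is admissible if and only if $\g z\in Z$.

\emph{Structure of low-cost pairs.} Suppose that $\g q$ is admissible and $J(\g w,\g q)\le J_0+1$. A guard $i$ of nominal mode $j$ costs less than $h^6/4$, so $|w_{q_i,1}-\mu_j|<h^4/2$. The $n$ open intervals of radius $h^4/2$ around the $\mu_j$ are disjoint, and each contains one of the $n$ numbers $w_{0,1},\dots,w_{n-1,1}$. Each therefore contains exactly one. Relabel the modes so that $w_{j,1}$ lies in the interval around $\mu_j$. Then every guard has its nominal mode. Each window and each block of calibration points lies between two guards and is too short to contain a whole run. Hence $\g q=\g q^{\g z}$ for some $\g z\in Z$.

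\emph{The cost of $\g q^{\g z}$.} For arbitrary $\g w$, write $w_{j,a}=\mu_j+\theta_{j,a}$ for $j\ge1$ and $w_{0,a}=\eta_a/h$, and let $\g\xi=(\g\theta,\g\eta)$. The calibration points cost $\|\g\xi\|^2$ in total, and each guard costs at most $\|\g\xi\|^2/h^2$. For $p_s=(j,a)$, direct expansion shows that the $i$th point of window $s$ costs
\begin{align*}
&y^2+\Big(1+\frac{\theta_{j,a}}{\mu_j}\Big)(\gamma_s^2\theta_{j,a}+\phi_{s,i}) &&\text{in mode } j,\\
&y^2+\frac{\eta_a}{h}\Big(\frac{\gamma_s^2\eta_a}{h\mu_j}-\gamma_s^2+\frac{\phi_{s,i}}{\mu_j}\Big) &&\text{in mode } 0.
\end{align*}
Replace these costs by $y^2+\gamma_s^2\theta_{j,a}+\phi_{s,i}$ and $y^2$, and the cost of each guard by $0$. The error is at most $2C(1+\|\g\xi\|^2)/h$ per point. Window $s$ has $\bar z_s$ points in mode $j$. Their values $\phi_{s,i}$ sum to $F_s(z_s)-F_s(0)$ for even $s$ and to $F_s(z_s)-F_s(W)$ for odd $s$. The modified total cost is therefore
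$$
J_0+\|\g\xi\|^2-2\g\theta^T\g\omega(\g z)+\sum_sF_s(z_s)=J_0+\rho_{\g z}^2+G(\g z),
$$
where $\rho_{\g z}=\|\g\xi-(\g\omega(\g z),\g 0)\|$. Since $1+\|\g\xi\|^2\le3C(1+\rho_{\g z}^2)$, we obtain, for all $\g w$ and all $\g z\in Z$,
\begin{equation}\label{eq:approx}
\big|J(\g w,\g q^{\g z})-J_0-\rho_{\g z}^2-G(\g z)\big|\le\frac{1+\rho_{\g z}^2}{100}.
\end{equation}

\emph{Conclusion.} If there is no solution, then $G\ge1$ on $Z$. The structure of low-cost pairs and \eqref{eq:approx} show that the optimum is at least $J_0+0.99$.

Now let $\g z$ be a zero of $G$. The calibration points make $J(\cdot,\g q^{\g z})$ strictly convex. By \eqref{eq:approx}, its minimizer $\g w$ has cost at most $J_0+0.01$, which proves (i). Also $0.99\rho_{\g z}^2\le0.02$ at $\g w$, so $\rho_{\g z}<1/4$. In particular $|w_{j,1}-\mu_j|\le\sqrt C+1<h^4/2$ for all $j$. No relabeling is then needed, and every admissible sequence of cost at most $J_0+1$ at $\g w$ is some $\g q^{\g z'}$. If $\g z'\ne\g z$, Lemma~\ref{lem:chain} gives $G(\g z')\ge1$ or $\rho_{\g z'}\ge3/4$. In both cases \eqref{eq:approx} gives $J(\g w,\g q^{\g z'})>J_0+1/2$. So $\g q^{\g z}$ is stable, which proves (ii).
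\end{proof}

In both remaining proofs we take $m=\lfloor\frac14\log N\rfloor$ and $K=Dm$. We use $D\ge nd/2$, and $\log N\le\sqrt\tau$ from \eqref{eq:range}.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $b=\lfloor\tau^{1/4}\rfloor$ and only the range tests, so that $\lambda=1$ and $E=K$. Then $U\le\tau^{1/4}\log N\le\tau^{3/4}$ and $DUE\lambda2^m\tau\le N^{1/8+1/4+1/2+o(1)}$. So \eqref{eq:size} holds for large $N$. The number of solutions is $(b+1)^{Dm}\ge\tau^{Dm/4}\ge N^{nd\log\tau/50}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\nu=\lfloor\tau^{1/40}\rfloor\le N^{1/80}$, and let $r$ be the least integer with $\nu^r\ge N^{1/20}$. Then $\nu^r\le N^{1/16}$. For large $N$, it follows that $r\le3\log N/\log\tau$ and
$$
2\kappa r\le\tfrac{6}{25}D\log N\le K .
$$
After adding isolated vertices, identify the vertex set with $\{0,\dots,\nu-1\}^r$. Take $b=\nu^2$, and name $2\kappa r$ of the unknowns $k_{i,s}$ and $k'_{i,s}$, for $i\in[\kappa]$ and $s\in[r]$. Besides the range tests, impose
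$$
k_{i,s}+(b+1)k'_{i,s}\in\{x+(b+1)x^2:\ x=0,\dots,\nu-1\}.
$$
These tests say that $\g k_i=(k_{i,s})_s$ is a vertex and that $k'_{i,s}=k_{i,s}^2$. For all $i<j$ and every ordered pair $(\g v,\g v')$ of equal or nonadjacent vertices, also impose
$$
\sum_{s=1}^r\big(k'_{i,s}-2v_sk_{i,s}+k'_{j,s}-2v'_sk_{j,s}\big)\ne-\|\g v\|^2-\|\g v'\|^2 .
$$
Given the previous tests, this says that $\|\g k_i-\g v\|^2+\|\g k_j-\g v'\|^2\ne0$. So a solution exists if and only if the graph has a clique of size $\kappa$.

We can take $\lambda=4r\nu^2$, and $E\le K+\kappa r+\kappa^2\nu^{2r}\le N^{1/8+o(1)}$. Then $U\le6\nu^4\log N\le6\tau^{3/5}$ and
$$
DUE\lambda2^m\tau\le N^{6/80+1/8+1/4+1/2+o(1)}=N^{0.95+o(1)}.
$$
So \eqref{eq:size} holds for large $N$, and Proposition~\ref{prop:main} applies.
\end{proof}

\begin{remark}
Stability persists under small perturbations of the data. Theorem~\ref{thm:count} therefore also holds for data in general position, as assumed in \cite{Lauer16}.
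\end{remark}

\begin{remark}
The hardness depends on the loss. With the absolute loss, each $\g w_j$ can be chosen to solve $d$ independent equations among $\g x_i^T\g w_j=y_i$ and $w_{j,a}=0$. Then $(N+d)^{nd}$ shortest path computations suffice for any $\tau$. Large numbers are also necessary. For integer data bounded by a polynomial in $N$, the sums of $\g x_i\g x_i^T$ and $y_i\g x_i$ over each mode take polynomially many values, which dynamic programming can list.
\end{remark}

\section{Matching time complexity wrt.\ $N$ and $\tau$}
\label{sec:upper}

We now show that the exponent found in Sect.~\ref{sec:lower} has the right order. No assumption is made on the data.

\begin{theorem}\label{thm:upper}
For all $n\ge2$, $d\ge1$, $N\ge2$ and $\tau\in[N]$,
$$
\Pi(N,\tau)\le(n\tau)^{11nd\lceil\log(N+1)\rceil},
$$
and Problem~\ref{pb:min} can be solved exactly in time $N^{O(nd\log(n\tau))}L^{O(1)}$.
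\end{theorem}

The proof counts the ways in which a shortest path computation can unfold as $\g w$ varies. We use two classical facts.

\begin{proposition}[\cite{Milnor64,Renegar92}]\label{prop:tools}
Consider $s$ real polynomials of degree at most $2$ in $k$ variables. Their set of common real zeros has at most $2\cdot3^{k-1}$ connected components. If the coefficients are rational with total length $L$, one can decide in time $(2s)^{O(k)}L^{O(1)}$ whether the polynomials are all positive at some point.
\end{proposition}

Build a layered graph with a source in layer $0$ and vertices $(j,c)\in\Q\times[\tau]$ in each of the layers $1,\dots,N$. The counter $c$ is the current run length, capped at $\tau$. The source has an edge to each $(j,1)$. Between consecutive layers, there are edges $(j,c)\to(j,\min\{c+1,\tau\})$ and $(j,\tau)\to(j',1)$ for $j'\ne j$. An edge entering $(j,c)$ in layer $i$ costs $(y_i-\g w_j^T\g x_i)^2$. Join the vertices $(j,\tau)$ of layer $N$ to a single new vertex, and continue by a path to a sink in layer $2^H$, where $H=\lceil\log(N+1)\rceil$. These last edges cost zero. Paths from source to sink correspond to admissible sequences, and every layer has at most $V=n\tau$ vertices.

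Consider the binary tree of dyadic intervals of $[0,2^H]$, in which a node of height $k$ has length $2^k$. Given $\g w\in\R^{nd}$, we compute from the leaves upward a shortest path between each pair of end vertices of each node. At an internal node, for each pair of end vertices and each pair of middle vertices, we compare the two paths assembled from the results of the children. A node thus has at most $V^4$ \emph{comparisons}.

Each comparison takes the sign of a difference of two costs, which is a polynomial of degree at most $2$ in $\g w$. If a path is missing or the difference is identically zero, we use a constant polynomial $\pm1$ instead, favoring an existing path and then the first middle vertex in a fixed order. Call $\g w$ \emph{regular} if no comparison evaluates to zero. Only finitely many polynomials can occur and all are nonzero, so regular points are dense. The \emph{pattern} of a regular point is the list $\sigma=(\sigma_g)$ of the signs of all comparisons $g$.

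The polynomial $P_g^\sigma$ used by $g$ depends only on the signs at nodes strictly below that of $g$. By induction on the height, this gives the following property.
\begin{enumerate}
\item[($*$)] If $\sigma_gP_g^\sigma(\g w)>0$ for all comparisons $g$ at or below a node, then the computation at $\g w$ yields the signs $\sigma_g$ for all of them.
\end{enumerate}
Counting sign vectors separately at each height would put a factor $\log N$ in the exponent. We avoid this by following at most $nd$ nodes at each height.

\begin{proposition}\label{prop:patterns}
There are at most $V^{11ndH}$ patterns.
\end{proposition}
\begin{proof}
We perturb the comparisons in the manner of Warren \cite{Warren68}. Fix one regular point $\g w^\sigma$ for each pattern $\sigma$. Choose numbers $\varepsilon_g>0$ that are algebraically independent over $\QR$ and smaller than all the values $|P_g^\sigma(\g w^\sigma)|$. Given $\sigma$, call $g$ \emph{tight} at $\g w$ if $\sigma_gP_g^\sigma(\g w)=\varepsilon_g$. At most $nd$ comparisons are tight at any point, since $\QR(\g w)$ has transcendence degree at most $nd$.

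\emph{Encoding.} Fix $\sigma$. Let $\Gamma_H$ be the set of all comparisons and $\Theta_{H+1}=\emptyset$. For $k=H,\dots,1$, proceed as follows. Put
$$
C_k=\{\g w\in\R^{nd}:\ \sigma_gP_g^\sigma(\g w)\ge\varepsilon_g\ \text{ for all } g\in\Gamma_k\}.
$$
Choose $\g w^{(k)}\in C_k$ whose set $\Theta_k$ of tight comparisons in $\Gamma_k$ contains $\Theta_{k+1}\cap\Gamma_k$ and is maximal under inclusion. Let $\mathcal N_k$ be the set of nodes of height $k$ whose subtree contains a member of $\Theta_k$. Let $\Gamma_{k-1}\subseteq\Gamma_k$ consist of all comparisons strictly below the nodes of $\mathcal N_k$. The choice of $\g w^{(k)}$ is always possible, since $\g w^\sigma$ satisfies the containment condition for $k=H$, and $\g w^{(k+1)}$ does for $k<H$.

Let $Y_k$ be the connected component containing $\g w^{(k)}$ of the algebraic set on which all members of $\Theta_k$ are tight. The set $Y_k\cap C_k$ is nonempty and closed in $Y_k$. It is also open in $Y_k$, because by maximality no other member of $\Gamma_k$ is tight at any of its points. Hence $Y_k\subseteq C_k$.

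\emph{Decoding.} First specify $\mathcal N_H,\dots,\mathcal N_1$. Each has at most $nd$ nodes, $\mathcal N_H$ contains at most the root, and $\mathcal N_k$ consists of children of nodes of $\mathcal N_{k+1}$ for $k<H$. So there are at most $4^{nd}$ choices per height.

Next recover $(\Theta_k,Y_k)$ for $k=1,\dots,H$, starting from $\Theta_0=\Gamma_0=\emptyset$ and $Y_0=C_0=\R^{nd}$. By ($*$), the computation at any point of $Y_{k-1}\subseteq C_{k-1}$ reveals $\sigma$ on $\Gamma_{k-1}$. This determines $P_g^\sigma$ for all $g$ at or below $\mathcal N_k$, and in particular for $g\in\Theta_k$.

Each member of $\Theta_k$ either is at a node of $\mathcal N_k$, or lies in $\Gamma_{k-1}$ and hence in $\Theta_{k-1}$. So $\Theta_k$ is a subset of size at most $nd$ of a known set of size at most $nd(V^4+1)$. There are at most $(e(V^4+1))^{nd}$ such subsets. There are at most $2^{nd}$ choices for the signs on $\Theta_k$, and then at most $3^{nd}$ choices for $Y_k$ by Proposition~\ref{prop:tools}.

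Finally, any point of $Y_H\subseteq C_H$ reveals all of $\sigma$. The number of patterns is thus at most $(24e(V^4+1))^{ndH}\le V^{11ndH}$, since $V\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each pattern determines an admissible sequence, which is optimal at all regular points with that pattern. Every $\g w$ is a limit of regular points sharing one pattern. By continuity, the sequence of that pattern is optimal at $\g w$. This proves the bound on $\Pi$, and shows that some pattern yields a globally optimal sequence.

To list the patterns, order the comparisons by height and branch on their signs. Discard a branch as soon as its strict inequalities have no common solution, which is decided by Proposition~\ref{prop:tools}. A surviving branch describes a nonempty open set, so it extends to a pattern. There are at most $2NV^4$ comparisons, so the work per pattern is $(NV)^{O(nd)}L^{O(1)}$. For each pattern, solve the least-squares problem of its sequence, and return the best result.
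\end{proof}

\begin{remark}
The proof only uses the size of the layers and the degree of the edge costs, so constant transition costs can be added. With $\tau=1$, it fits a least-squares switching model with a penalty on mode changes, as in \cite{Bemporad18}, in time $N^{O(nd\log n)}L^{O(1)}$.
\end{remark}

\section{Conclusions}

The polynomial-time theorem of \cite{Lauer16} extends, for the squared loss, to every fixed dwell time. Unless FPT $=$ W[1], it fails for a dwell time of $\log^2N$, even with two modes in dimension one. For fixed $n$ and $d$ the problem remains quasi-polynomial, so it is not NP-hard unless all of NP has quasi-polynomial algorithms. In the range \eqref{eq:range}, the worst-case number of optimal mode sequences is $N^{\Theta(nd\log\tau)}$ unconditionally. An algorithm with an exponent of smaller order would give a corresponding improvement for Clique. We have not determined the best exponent for $1<\tau<\log^2N$. In particular, we do not know whether a dwell time of $O(\log N)$ allows a polynomial-time algorithm.

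\end{document}
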